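# Asymptotically Perfect Codes for Multiple Long Bursts of Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_q(n,(t,b))$ be the largest size of a $q$-ary code of length $n$ that corrects $t$ bursts of exactly $b$ deletions. For fixed $q\ge2$ and $t\ge1$, and for $n\ge(t+2)b$, we show that
$$M_q(n,(t,b))\le(1+o(1))\,\frac{t!\,q^{n-tb+t}}{(q-1)^t(n-tb)^t}.$$
This improves the bound of Wang, Kong, Yaakobi and Duman by a constant factor when $b$ is linear in $n$. Our main result is that equality holds if, in addition, $b\mid n$ and $b\ge n^{1-\delta}$, where $\delta=\delta(q,t)>0$ is a small constant. For such bursts, asymptotically perfect codes therefore exist over every fixed alphabet and for every fixed number of bursts. The codes are not explicit.

## I. Introduction

For two or more deletions over a fixed alphabet, the classical bounds on code size are far apart. Packing shows that $t$ deletions cost about $t\log_q n$ redundant symbols, while a greedy choice spends $2t\log_q n$. The same gap appears when each error removes $b$ consecutive symbols, a model studied in connection with DNA-based storage.

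In this paper we close the gap for long bursts, including the leading constant of the code size. We first describe the known bounds and then state ours.

### A. Previous Work and Relevant Results

Let $\Sigma_q$ be an alphabet of size $q$. For $x\in\Sigma_q^n$, the ball $D_t^b(x)$ consists of the words that remain when $t$ disjoint substrings of length $b$ are removed from $x$. Thus $M_q(n,(t,b))$ is the largest number of words with pairwise disjoint balls.

Upper bounds for $b=1$ are due to Levenshtein [2] and to Kulkarni and Kiyavash [4]. Cullina and Kiyavash [5] lowered the constant for $t>q$. The case $t=1$ was treated in [6], [7], and Lan *et al.* [8] computed the size of the insertion balls for all $t$ and $b$.

The work closest to ours is that of Wang, Kong, Yaakobi and Duman. For fixed $q,t$, with $b\mid n$ and $n\ge 2tb+(t-1)(b+1)$, their main bound [1, Theorem 2] is
$$M_q(n,(t,b))\le(1+o(1))\,\frac{t!\,q^{n-tb+t}}{(q-1)^t\big(n-2tb-\frac{(t-1)b}{q}\big)^t}.\tag{1}$$
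Extending [9], they also found the asymptotic size when $n,t,b$ are fixed and $q\to\infty$.

Lower bounds for fixed $q$ are weaker. Levenshtein's codes [2], [3] attain (1) for $q=2$, $t=1$ and $b\le2$. One burst of constant length can be corrected with redundancy $\log_q n+O(1)$ [10], [11]. For $t\ge2$ and constant $b$, En Gad [12] recently obtained redundancy $(2t-1)\log_q n+O(\log\log n)$; see [13] for explicit codes with this coefficient. For $t\ge2$ long bursts, the greedy argument gives $\Omega(q^{n-tb}/n^{2t})$ codewords, and we are not aware of an earlier result with a better power of $n$.

### B. Our Results

Throughout, $q\ge2$ and $t\ge1$ are fixed, $n\to\infty$, and all estimates are uniform in $b$.

- For $n\ge(t+2)b$, we replace the expression $n-2tb-(t-1)b/q$ in (1) by $n-tb$ (Theorem 1).
- There is $\delta=\delta(q,t)>0$ such that, if $b\mid n$ and $n^{1-\delta}\le b\le n/(t+2)$, then
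$$M_q(n,(t,b))=(1+o(1))\,\frac{t!\,q^{n-tb+t}}{(q-1)^t(n-tb)^t}\tag{2}$$
(Theorem 2). No separation between the bursts is assumed.
- Without the condition $b\mid n$, the optimal redundancy is $tb+t\log_q n+O(1)$ for $n^{1-\delta/2}\le b\le n/(t+2)$ (Corollary 1).

Table I compares the bounds. For $b=o(n)$, Theorem 1 agrees with (1). In particular, we obtain nothing new for constant $b$.

**Table I.** Bounds on $M_q(n,(t,b))/q^{n-tb}$, up to a factor $1+o(1)$. Here $\theta=1-1/q$.

| Parameter regime | Type | Bound | Reference |
|---|---|---|---|
| as in (1) | upper | $t!\,\theta^{-t}\,(n-2tb-(t-1)b/q)^{-t}$ | [1] |
| $n\ge(t+2)b$ | upper | $t!\,\theta^{-t}\,(n-tb)^{-t}$ | Theorem 1 |
| $n>tb$ | lower | $\Omega(n^{-2t})$ | greedy |
| $b$ divides $n$, $n^{1-\delta}\le b\le n/(t+2)$ | lower | $t!\,\theta^{-t}\,(n-tb)^{-t}$ | Theorem 2 |

We use several existing ideas. Theorem 1 charges each atypical codeword to an atypical output, as the large-alphabet bounds of [1], [9] do. Writing a word as an array, locating a burst roughly and then repairing it locally comes from [14], [6]. Colorings of confusability graphs serve as syndromes in [15], and are summed over blocks in [11]. The label-dependent linear functionals in Lemma 1 are in the spirit of Wilson's block-spreading method for designs; see [16].

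Section II fixes notation, and Section III proves the upper bound. Section IV develops the component codes, which are assembled in Section V. Section VI lists open problems.

## II. Notations

Put $[k]=\{1,\dots,k\}$, $N=n-tb$ and $\theta=1-1/q$. A *pattern* is a tuple $I=(i_1,\dots,i_t)$ with $0\le i_1\le\dots\le i_t\le N$. The *output* of $x$ under $I$ is the word $x^I\in\Sigma_q^N$ with
$$x^I_p=x_{p+b\,|\{j:\ i_j<p\}|}.$$
The outputs of $x$ form $D_t^b(x)$. We call $i_j$ the $j$-th *cut* and view it as the gap between output positions $i_j$ and $i_j+1$.

In the rest of this section and in Sections IV and V, $n=mb$ with $m\ge t+2$. We put $\lambda=\lceil\log_2n\rceil$ and $\Lambda=m\lambda$. A quantity is *moderate* if it is at most $\Lambda^C$ for a constant $C=C(q,t)$.

**Rows.** Write $x$ column by column as a $b\times m$ array. Row $r$ of the output is row $r$ of $x$ without the columns
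$$T_I(r)=(c_1,\dots,c_t),\qquad c_j=j+|\{p\in[i_j]:p\equiv r \pmod b\}|.\tag{3}$$
As $r$ increases, each $c_j$ changes at most once, dropping by $1$. On a set of $k$ rows, $T_I$ has at most $(mk)^t$ possible restrictions.

An interval of rows has $m-t$ *copies* among the output positions. A cut *splits* the interval if it is strictly inside a copy. Thus $T_I$ is constant on the interval exactly when no cut splits it. A cut *lies in* a copy if it is inside it or at one of its ends.

**Atoms.** Let $q=\prod q_i$ be the factorization into powers of distinct primes, and identify $\Sigma_q$ with $\prod\mathbb F_{q_i}$. An *atom* of height $\ell$ is an interval of $\ell$ rows. Its content is a word of length $m$ over the ring $\mathbb K=\prod\mathbb F_{q_i^\ell}$, with addition performed row by row. All linear algebra over $\mathbb K$ is done separately in each field factor.

Assume $2^\ell\ge m$, and fix $\gamma_1,\dots,\gamma_m\in\mathbb K$ that are distinct in each factor. The Reed–Solomon checks $h_k(z)=\sum_c\gamma_c^{k-1}z_c$, $k\in[t]$, correct any $t$ erasures. An atom is *plain* if all $t$ checks vanish. We will use the following consequence of (3).

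> $(\ast)$ In each atom, disregard the columns $T_I(r)$, where $r$ is its first row. Then $I$ and the output reveal all other entries, except at most one for each cut that splits an atom.

## III. An Upper Bound on $M_q(n,(t,b))$

**Theorem 1.** *For fixed $q,t$ and $n\ge(t+2)b$, we have $M_q(n,(t,b))\le(1+o(1))\,t!\,q^N/(\theta N)^t$.*

*Proof.* Note that $N\ge2b$ and $N\ge 2n/(t+2)$. Call $y\in\Sigma_q^N$ *regular* if every interval $J\subseteq[N-b]$ contains at least $\theta|J|-N^{2/3}$ indices $p$ with $y_p\ne y_{p+b}$. For uniform $y$, the events $y_p\ne y_{p+b}$ are independent. By Hoeffding's inequality, at most $N^2e^{-2N^{1/3}}q^N=o(q^N/N^t)$ words are irregular. Since the balls are disjoint, at most this many codewords have an irregular output.

Let $x$ be any other codeword. Its substrings of length $N$ starting at $sb+1$, for $0\le s\le t$, are outputs and hence regular. Since $N\ge2b$, the intervals $[sb+1,sb+N-b]$ cover $[n-b]$. So every interval $J\subseteq[n-b]$ contains at least $\theta|J|-(t+1)N^{2/3}$ indices with $x_p\ne x_{p+b}$.

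Divide $[N]$ into $k=\lfloor N^{1/6}\rfloor$ nearly equal intervals. Choose $p_1<\dots<p_t$ in different intervals with $x_{p_j+(j-1)b}\ne x_{p_j+jb}$, and put $i_j=p_j-1$. If two choices first differ at $j$, with $p_j<p_j'$, then their outputs differ at position $p_j$. Therefore
$$|D_t^b(x)|\ge\binom kt\Big(\theta\lfloor N/k\rfloor-(t+1)N^{2/3}\Big)^t=(1-o(1))\frac{(\theta N)^t}{t!}.$$
These balls are disjoint subsets of $\Sigma_q^N$, which gives the bound. ∎

**Remark 1.** Theorem 1 covers every case of (1) except $t=1$, $n=2b$, where the denominator of (1) vanishes. For $n=mb$ it improves (1) by the factor $\big(\frac{m-t}{m-2t-(t-1)/q}\big)^t$. For example, this is $64/9$ when $q=t=2$ and $m=6$.

## IV. Component Codes and Their Properties

### A. Sensors

The first component lets the encoder send a symbol that depends on the deletion pattern, while spending only the redundancy needed to correct $t$ erasures per row.

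Let $k\ge1$, and assume that
$$K=(mk)^t,\qquad L=8m(K+\lambda),\qquad 2^\ell\ge(6mkL)^{2t}.\tag{4}$$
A *sensor* consists of $k$ disjoint intervals of rows, called *tokens*. A token consists of $L$ *layers*. A layer consists of $\lambda$ plain *label atoms* followed by one *payload atom*, all of height $\ell$. We write $X$ for the content of the label atoms and $z\in\mathbb K^{kLm}$ for the payload.

A *state* is a list $\tau=(T_I(r_1),\dots,T_I(r_k))$ with one row taken from each token. There are at most $K$ states, and each arises from a pattern that splits no token. Let $E_I$ be the set of $tkL$ payload coordinates disregarded in $(\ast)$. If $I$ splits no token and has state $\tau$, we write $E_\tau$ for $E_I$.

To each possible label output $Y$ we assign a linear functional $\psi_Y$ of the payload output. Its value is the *reading* of the sensor, which is thus a function of the output alone. If no token is split and the state is $\tau$, the reading is a linear functional $\psi_{X,\tau}(z)$.

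**Lemma 1.** *Fix a function $f_0$ from states to $\mathbb K$. One can choose the $\psi_Y$, a set of "good" $X$ containing all but a fraction $n^{-2}$ of the label contents, and a linear map $H_X$ for each good $X$, such that the sets*
$$Z_X(f)=\{z:\ H_Xz=0,\ \text{and }\psi_{X,\tau}(z)-f(\tau)\text{ does not depend on }\tau\}$$
*have the following properties.*

*(a) For every $f$ and $I$, each assignment of the coordinates outside $E_I$ extends to exactly one element of $Z_X(f)$.*

*(b) Let $v_\tau$ be the element of $Z_X(f_0)$ supported on $E_\tau$, and let $V_X$ be the span of the $v_\tau$. Let $z\in Z_X(af_0)$ and $z'\in Z_X(a'f_0)$ with $a,a'\in\mathbb K$. Suppose that $(X,z)$ under $I$ and $(X,z')$ under $I'$ have the same output. Then:*

1. *if neither pattern splits a token, then $z-z'\in V_X$;*
2. *$z-z'$ lies in a set of size at most $|\mathbb K|^{6t^2+1}$ depending only on $X,I,I'$;*
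3. *if $a=a'$ and $z-z'\in V_X$, then $z=z'$.*

*Proof.* We require of a good $X$ that the $m$ label columns of each layer be distinct. Since $m-t\ge2$, any two entries of a uniform plain atom are independent and uniform. So this excludes a fraction at most $kLm^2|\mathbb K|^{-\lambda}=O(n^{-5})$. For the remaining $X$, the label output of an unsplit layer determines its deleted columns.

Fix such an $X$ and a factor $\mathbb F$ of $\mathbb K$. Choose the $\psi_Y$ independently and uniformly. Different states give different $Y$, so the $\psi_{X,\tau}$ are independent, and $\psi_{X,\tau}$ is a uniform functional of the coordinates outside $E_\tau$. Let $K'\le K$ be the number of states, and let $H$ be a uniform matrix with $tkL-K'+1$ rows.

*Nonsingularity.* Distinct states satisfy $|E_\tau\triangle E_{\tau'}|\ge2L$. Hence, for a given $I$, we have $|E_I\setminus E_\tau|\ge L/2$ for every $\tau$ except possibly one state $\tau^*$. Expose $\psi_{X,\tau^*}$ first, choosing $\tau^*$ arbitrarily if there is no exception. Restricted to $E_I$, each difference $\psi_{X,\tau}-\psi_{X,\tau^*}$ lies in the span of the earlier differences with probability at most $|\mathbb F|^{K-L/2}$.

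There are at most $(mkL)^t$ sets $E_I$. So, with probability at least $1-|\mathbb F|^{-\lambda}$, the differences have rank $K'-1$ on all of them. Given this, $H$ completes the differences to a nonsingular square system on every $E_I$ with probability at least $1-2(mkL)^t/|\mathbb F|\ge2/3$. Such an $H$ gives (a).

*Few zeros in $V_X$.* Call the $L$ payload coordinates in one column of one token a *strip*. Let $\mathcal B$ be the event that the system is nonsingular on every $E_\tau$ and that some vector of $V_X$ has a nonzero strip with at least $s=L/(2m)$ zeros.

Each $E_\tau$ is a union of strips. Hence the distribution of $V_X$, conditioned on this nonsingularity, is invariant under $GL_L(\mathbb F)$ acting on any one strip. Since $\dim V_X\le K$ and $\binom Ls\le(6m)^s\le|\mathbb F|^{s/2}$,
$$\Pr(\mathcal B)\le km\,|\mathbb F|^K\binom Ls|\mathbb F|^{-s}\le|\mathbb F|^{-\lambda}.$$
By Markov's inequality, $\Pr(\mathcal B\mid\psi)<1/2$ outside an event of probability at most $2|\mathbb F|^{-\lambda}$. Thus, with probability $1-O(n^{-5})$ over $\psi$, in every factor some $H$ gives (a) and avoids $\mathcal B$. In that case we call $X$ good and take this $H$ as $H_X$. Averaging over $X$ gives the required choice of $\psi$.

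*Proof of (b).* On a layer split by neither pattern, the labels force $T_I=T_{I'}$, and $z-z'$ vanishes outside these columns. If no token is split, both patterns have the same state $\tau$, and (a) gives $z-z'=(a-a')v_\tau$. This proves part 1.

In general, at most $2t$ layers are split. Within a token, $T_I$ and $T_{I'}$ differ coordinatewise by at most $1$ from their common value on an unsplit layer. So in each split layer $z-z'$ vanishes outside $3t$ specified columns. By (a), these at most $6t^2$ entries and $a-a'$ determine $z-z'$. This proves part 2.

For part 3, work in one factor. In each token, the nonzero strips of $z-z'$ have fewer than $L/2$ zeros in total, while at least $L-2t\ge L/2$ layers are unsplit. So some unsplit layer contains none of these zeros. If $r$ is a row of that layer, all nonzero strips of the token lie in the columns $T_I(r)$. Hence $z-z'$ is supported on some $E_\tau$. It belongs to $Z_X(0)$, so it is zero by (a). ∎

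### B. Units

A cut inside an atom mixes two adjacent columns. The second component reveals the sum of these columns without knowledge of the exact cut. This will give the factor $\theta^{-t}$ in the code size.

A *unit* is a sensor with two tokens, together with $d$ *data atoms* lying between the tokens and numbered from the top. The data atoms satisfy $h_1=\dots=h_{t-1}=0$ and have a common value $\sigma$ of $h_t$.

Call a state $(T,T')$ a *step* if $T'$ arises from $T$ by lowering one coordinate $c$ to $c-1$. For a step, let $u_g,v_g$ be the entries of data atom $g$ in columns $c-1,c$. A word supported on $T\cup T'$ with $h_1=\dots=h_{t-1}=0$ is determined by its entries $u,v$ in these columns. On such words $h_t=\alpha u+\alpha'v$, where $\alpha,\alpha'$ are invertible because the checks correct $t$ erasures. With $\rho=\alpha/\alpha'$, define
$$f(T,T')=\rho^d\sigma+\alpha\sum_{g=1}^d(\rho^{g-1}-\rho^g)u_g.\tag{5}$$
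For every other state put $f(\tau)=\sigma$. A content of the unit is *admissible* if the data atoms are as above, $X$ is good, $H_Xz=0$, and $\psi_{X,\tau}(z)=f(\tau)$ for all $\tau$.

**Lemma 2.** *(a) Every content of the first $m-t$ columns whose labels extend to a good $X$ has a unique admissible extension.*

*(b) A pattern and an output are consistent with at most $|\mathbb K|^{t+1}$ admissible contents, and with at most one if no token or data atom is split.*

*(c) Let $(T,T')$ be a step. Suppose that $T_I$ and $T_{I'}$ equal $T$ on the rows of the unit above data atom $g$, and $T'$ on those below it. If two admissible contents have the same output under $I$ and $I'$ respectively, they have the same $u_g+v_g$. If they also have the same $u_g$, they are equal.*

*Proof.* (a) These columns are the output under $(N,\dots,N)$, whose state is not a step. The reading gives $\sigma$, hence the data atoms and $f$. Lemma 1(a) gives the payload.

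(c) The labels agree, and so do the readings. Consider the difference of the two data parts. It is supported on $T\cup T'$. It has $u_{g'}=0$ for $g'<g$, and $v_{g'}=0$, hence $\alpha u_{g'}=\sigma$, for $g'>g$. So (5) telescopes to
$$0=\rho^g\sigma+\alpha(\rho^{g-1}-\rho^g)u_g=\alpha\rho^{g-1}(u_g+v_g).$$
If also $u_g=0$ in the difference, then $v_g=\sigma=0$ and all data atoms agree. Lemma 1(a) shows that the payloads agree.

(b) Guess $\sigma$ and the at most $t$ entries missing in $(\ast)$. They determine the labels, the data, $f$ and the payload, in that order. If nothing is split and the state is not a step, the reading is $\sigma$ and no guess is needed. If nothing is split and the state is a step, (c) applies with $I=I'$ for a suitable $g$, and one of $u_g,v_g$ is visible. ∎

### C. Local Syndromes

A *local sensor for cut $j$* is a one-token sensor with $f_0(T)=c_j$, read as an element of $\mathbb K$. Its content is *admissible* if $X$ is good and $z\in Z_X(af_0)$ for some *coefficient* $a$. An *object* is a unit or a local sensor. The *core* of a unit is its whole content, and the core of a local sensor is $(X,z+V_X)$.

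The first $m-t$ columns determine the core of a local sensor, because changing $a$ only adds a multiple of one $v_\tau$. We may therefore choose coefficients that depend on the cores without circularity.

**Lemma 3.** *Consider admissible contents of a set of disjoint objects over $\mathbb K$.*

*(a) Suppose that $T_I=T_{I'}$ on an object and that none of its tokens or atoms is split. Then equal outputs under $I$ and $I'$ imply equal cores for that object.*

*(b) Let $\mathcal P$ be a family of patterns for which $T_I$ has at most $P$ restrictions to the rows of the objects. The tuples of cores can be colored with $(P|\mathbb K|)^{O_t(1)}$ colors so that two contents with the same color, and the same output under patterns from $\mathcal P$, have the same cores.*

*Proof.* Part (a) follows from Lemma 2(b) and part 1 of Lemma 1(b), since the labels are plain.

For (b), first consider only the unit contents and the labels of the local sensors. Join two such tuples if they can have the same output. A pattern splits tokens or atoms of at most $t$ objects. By Lemma 2(b) and $(\ast)$, the degree is at most $P^2|\mathbb K|^{t(t+1)}$. Color this graph greedily.

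Next fix the labels, and join two tuples of cosets $z+V_X$ if they have representatives with the same output. By Lemma 1(b), for given $I,I'$ they differ only in at most $2t$ specified sensors, and in at most $|\mathbb K|^{6t^2+1}$ ways in each. Color this graph greedily too, and use the pair of colors. ∎

### D. Registers and Addresses

A split sensor has an unpredictable reading. We protect readings by a plurality vote.

A *register* over $\mathbb K$ consists of $R=|\mathbb K|^7$ *tracks*. Each track has a reading in $\mathbb K$, computed from the output, and an *offset* in $\mathbb K$, determined by the codeword. The *value* of the register is its most frequent reading, with ties broken by a fixed rule. The register is *tuned* if $0$ occurs among the offsets at least $2t+1$ more times than any other element.

**Lemma 4.** *If a register is tuned and all but at most $t$ tracks read their offset plus $a$, then its value is $a$. Independent uniform offsets are tuned with probability $(1-O(|\mathbb K|^{-1}))/|\mathbb K|$.*

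*Proof.* Changing $t$ readings changes a difference of two counts by at most $2t$, which gives the first claim. By the Berry–Esseen theorem, the counts of two given elements differ by at most $2t$ with probability $O(\sqrt{|\mathbb K|/R})=O(|\mathbb K|^{-3})$. So some element wins by more than $2t$ with probability $1-O(|\mathbb K|^{-1})$. All elements are equally likely to do so. ∎

**Lemma 5.** *Let $\kappa_1\ge2$ and $\kappa_2\ge1$, and put*
$$\kappa=\kappa_1+2\kappa_2,\qquad W=(2^{\kappa_1}-2)4^{\kappa_2}+2\kappa_2+2.$$
*For each $B$-periodic sequence $(e_\beta)$ in $\{0,1\}^{\kappa_2}$ there is a $BW$-periodic map $\omega:\mathbb Z\to\{0,1\}^\kappa$ whose consecutive values differ in one bit. Moreover, by rules that do not depend on the sequence, $\omega(w)$ determines $w\bmod W$ and $\omega(\beta W)$ determines $e_\beta$.*

*Proof.* The first $\kappa_1$ bits follow a cyclic Gray code. While they have their first value, the other bits move from $0$ to $(e_\beta,\overline{e_\beta})$ in $\kappa_2$ steps, arriving at time $\beta W$. Here the bar denotes the complement. During the second value, they return to $0$ in $\kappa_2$ steps. In both phases their weight identifies the time. During each remaining value, they traverse a fixed Hamiltonian path of $\{0,1\}^{2\kappa_2}$ starting at $0$, alternately forwards and backwards. ∎

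## V. A Matching Lower Bound for Long Bursts

**Theorem 2.** *For all fixed $q\ge2$ and $t\ge1$ there is $\delta>0$ such that (2) holds whenever $b\mid n$ and $n^{1-\delta}\le b\le n/(t+2)$.*

By Theorem 1, only the lower bound is needed. We divide the rows into bands, and the bands into windows. One group of registers tells the decoder the band of each cut, together with a short tag. A second group gives the window of each cut. The tag removes the remaining ambiguity. It is wasteful for a few tuples of bands, but these are too rare to affect the code size.

### A. Layout and Parameters

From the top, the rows form the intervals
$$\text{zone }1,\ \text{window }1,\ \dots,\ \text{zone }BW,\ \text{window }BW.$$
*Band* $\beta$ consists of the zones and windows with indices $(\beta-1)W+1,\dots,\beta W$. Window $\beta W$ is *special*, and the other windows are *ordinary*. We number the copies of these intervals along the output by continuing the numbering periodically in both directions. The *closed band* $\beta$ is band $\beta$ together with window $(\beta-1)W$.

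The intervals contain the following components.

- **Units** over $\mathbb K$. For $\beta\in[B-d-1]$ and $w\in[W-1]$, one unit has its tokens in the $w$-th zones of bands $\beta$ and $\beta+d+1$. It has one data atom in the $w$-th window of each band in between. Some units are removed in (P5) below.
- **Local tracks** over $\mathbb K$. A local track for cut $j$ has one local sensor for cut $j$ in every zone. Its reading is the sum of their readings. For each $j$ there are $\kappa$ *address registers* made of local tracks, and $4(2t+1)\eta$ further local tracks, called *check tracks*.
- **Score registers** $0,1,\dots,S$ over a second ring $\mathbb K'$. Each of their tracks is one sensor with $2B$ tokens, two in each special window. Within a special window, the first tokens of all these sensors precede all the second tokens.
- **Filler**, consisting of plain atoms at the end of one special window.

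A constant, chosen in Section V-C, is added to the reading of each track of a register.

A *location* is a tuple $\boldsymbol\beta\in[(m-t)B+1]^t$ with $\beta_j\le\beta_{j+1}+1$ for all $j<t$. Let $\mathcal P_{\boldsymbol\beta}$ be the family of patterns in which each $i_j$ lies in closed band $\beta_j$. A location is *generic* if all $\beta_j\le(m-t)B$ and their residues modulo $B$ have pairwise cyclic distance greater than $d+2$.

We choose the parameters in the following order. Only a bounded number of moderate bounds occur. Since $\Lambda\le n^\delta\lambda$, we can take $\delta$ so small that each is at most $n^{1/10}$.

**(P1)** Let $\ell$ be least such that (4) holds for $k=2$. This defines $\mathbb K$, whose size is moderate. We will have $\kappa,\eta\le\lambda$, so every zone has fewer than $P_0$ rows for some moderate $P_0$. Let $\Gamma=2^{\nu_0}$ be moderate, larger than $(t\lambda|\mathbb K|)^{2t}$, and at least the number of colors in Lemma 3(b) for $P=P_0$.

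**(P2)** Let $2^\nu$ be the least power of two that is at least $\Lambda^4(\Gamma^3+P_0)$. Let $d$ be largest with
$$(\theta+1/\Lambda)\,d\ell\le2^\nu-2\Gamma^3-1.\tag{6}$$
Then $2^\nu=(1+o(1))\theta d\ell$ and $P_0=o(d\ell)$.

**(P3)** The objects that meet window $w$ or an adjacent zone occupy a moderate number of rows. Applied to all patterns, Lemma 3(b) gives them a color $\chi^*_w\in\mathbb K^\eta$, with $|\mathbb K|^\eta$ moderate and hence $\eta\le\lambda$. Put
$$A=\Gamma|\mathbb K|^{4t(2t+1)\eta},\qquad B_0=\Lambda dA.$$
We will have $B_0\le B\le3B_0$.

**(P4)** A *message* is a location together with a *tag*. A generic location has $2^{\nu t}$ possible tags, and any other location has $A$. Let $S$ be the number of messages, and identify the messages with $[S]$. There are at most $\binom{(m-t)B+2t+1}{t}$ locations, of which $O(d/B)\cdot((m-t)B)^t$ are not generic. Hence
$$S\le(1+o(1))\frac{((m-t)B\,\theta d\ell)^t}{t!}.\tag{7}$$
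Let $\mathbb K'$ have the least height for which (4) holds with $k=2B$ and $|\mathbb K'|\ge\Lambda S^2$. Let $\rho'$ be a moderate bound on the total number of rows in special windows, allowing $\ell$ plus the height of one unit for filler. Choose a moderate $2^{\kappa_2}$ such that, for every $B\in[B_0,3B_0]$,
$$2^{\kappa_2-1}>(m\rho')^{2t}|\mathbb K'|^{2^t+2t}.\tag{8}$$

**(P5)** Let $\kappa_1$ be largest with $B_0Wd\ell\le b$, where $W$ is as in Lemma 5. Then $\kappa_1\to\infty$ and $\kappa\le\lambda$. Let $B$ be the least even integer with $(B-d-1)(W-1)d\ell\ge b$. Then $B_0\le B\le3B_0$ for large $n$, and
$$2^\kappa=(1+o(1))W,\qquad BWd\ell=(1+o(1))b.\tag{9}$$
The layout has more than $b$ rows with all its units, and $o(b)$ rows with none. Remove units one at a time until at most $b-\ell$ rows remain. Add filler atoms with heights in $[\ell,2\ell)$ to reach exactly $b$ rows. Ordinary windows may be empty.

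### B. Encoding

A local track for cut $j$ can *carry* any $BW$-periodic function $F:\mathbb Z\to\mathbb K$, as follows. Give its sensor in zone $w$ the coefficient $F(w)-F(w-1)$. Suppose that none of its tokens is split, and that exactly $w$ copies of its tokens precede $i_j$. By (3), the sum of the readings telescopes, and
$$\text{reading}=\text{offset}+F(w),\tag{10}$$
where the offset does not depend on the pattern. We say that the track *senses* $w$. If $i_j$ lies in window $w$, every unsplit track for cut $j$ senses $w$. If $i_j$ splits zone $w$, each senses $w-1$ or $w$.

Fix a total order on $\mathbb K'$. An *input* consists of

- a prefix $y\in\Sigma_q^N$, which forms the first $m-t$ columns;
- a *seed* $\xi\in[\lfloor|\mathbb K|/2\rfloor]^{t\times\kappa}$;
- *scores* $s_0,\dots,s_S\in\mathbb K'$ with $s_0>s_a$ for all $a\in[S]$.

By Lemma 1(a), a sensor with good labels is determined by $y$ once its function $f$ is specified.

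**(E1) Cores.** The prefix determines all labels and the filler. We require all labels to be good. Then $y$ determines all units and all cores. We also require that, in each ordinary window, any two adjacent columns differ in at most $(\theta+1/\Lambda)d\ell$ rows.

All but $o(q^N)$ prefixes meet these requirements. Indeed, there are at most $b$ sensors, each bad with probability at most $n^{-2}$. Given the prefixes of the sensors, the data atoms are independent and uniform in cosets of the Reed–Solomon code. So two columns differ in each data row independently with probability $\theta$. By Hoeffding's inequality, the second requirement fails with probability at most $n\exp(-2d\ell/\Lambda^2)=o(1)$.

**(E2) Check tracks.** For a residue class $\mathcal R$ modulo $4$, put $F_{\mathcal R}(w)=\chi^*_{w'}$, where $w'$ is the element of $\mathcal R$ in $\{w-1,\dots,w+2\}$. This function is $BW$-periodic because $4\mid BW$. For each $j$ and $\mathcal R$, each of its $\eta$ coordinates is carried by $2t+1$ check tracks for cut $j$.

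**(E3) Messages.** By greedy coloring, fix a map $\zeta$ from seeds to $\mathbb F_2^{\nu_0}$ that separates distinct seeds at Hamming distance at most $2t$. We attach a tag to each location $\boldsymbol\beta$ and call the resulting message $\mu(\boldsymbol\beta)$.

If $\boldsymbol\beta$ is not generic, the tag consists of $\zeta(\xi)$ and the offsets of all check tracks.

Suppose that $\boldsymbol\beta$ is generic. Identify $(\mathbb F_2^{\nu_0})^3$ with a subgroup $G$ of $\mathbb F_2^\nu$. For each $k\le(\theta+1/\Lambda)d\ell$, fix distinct elements $\pi^k_0,\dots,\pi^k_k\in\mathbb F_2^\nu$ such that neither $\pi_0^k$ nor $\pi_k^k$ shares a coset of $G$ with another member of the list. This is possible by (6).

Fix $j$, put $c=j+\lceil\beta_j/B\rceil$, and let $u(r),v(r)$ be the symbols of row $r$ in columns $c-1,c$. For an ordinary window $w$ of band $\beta_j$, let $r_1<\dots<r_k$ be its rows with $u(r)\ne v(r)$. Using any fixed order on $\Sigma_q$, put
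$$\varphi_w=\sum_{l:\ u(r_l)>v(r_l)}(\pi^k_{l-1}+\pi^k_l).$$

Next consider the objects that meet a zone $w$ of band $\beta_j$. By genericity, their rows outside this zone avoid all the closed bands $\beta_1,\dots,\beta_t$. So $\mathcal P_{\boldsymbol\beta}$ has at most $P_0$ restrictions to their rows, and Lemma 3(b) gives them a color $\chi_w\in\mathbb F_2^{\nu_0}$. The tag is $(\Phi_1,\dots,\Phi_t)$, where
$$\Phi_j=\sum_{w\text{ ordinary}}\varphi_w+\Big(\sum_{w\text{ even}}\chi_w,\ \sum_{w\text{ odd}}\chi_w,\ \zeta(\xi)\Big)\in\mathbb F_2^\nu\tag{11}$$
and the sums run over band $\beta_j$.

**(E4) Score registers.** By (3), the state $\tau$ of a score sensor determines the number $n_j$ of copies of its tokens that precede $i_j$. Define the set of locations
$$Q(\tau)=\prod_{j=1}^t\big\{\lfloor n_j/2\rfloor+1,\ \lceil n_j/2\rceil+1\big\}.$$
Every sensor of register $a\in[S]$ uses the function
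$$f(\tau)=\begin{cases}s_0,&a\in\mu(Q(\tau)),\\ s_a,&\text{otherwise.}\end{cases}$$
Every sensor of register $0$ uses $f(\tau)=\sum_{a\in\mu(Q(\tau))}s_a$. The offset of such a track is the constant difference between its unsplit reading and $f(\tau)$. We require all score registers to be tuned.

**Lemma 6.** *Suppose that the score registers are tuned, and let $I$ be any pattern.*

*(a) If register $a$ has the largest value among registers $1,\dots,S$, then $a=\mu(\boldsymbol\beta)$ for a location with $I\in\mathcal P_{\boldsymbol\beta}$.*

*(b) Given $\mu$ and $I$, the register values determine all but at most $2^t$ scores. They determine all scores if no special window is split.*

*Proof.* The tokens are arranged in two rounds, so among the unsplit score sensors each $n_j$ takes at most two consecutive values. Their sets $Q(\tau)$ therefore have a common element $\boldsymbol\beta^*$, and their union $Q$ has at most $2^t$ elements.

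If $n_j=2\beta-2$, then $i_j$ lies in closed band $\beta$. If $n_j=2\beta-1$, then $i_j$ lies in window $\beta W$, which belongs to closed bands $\beta$ and $\beta+1$. Thus $I\in\mathcal P_{\boldsymbol\beta}$ for all $\boldsymbol\beta\in Q$.

At most $t$ sensors are split. By Lemma 4, register $\mu(\boldsymbol\beta^*)$ has value $s_0$, and each register $a\in[S]\setminus\mu(Q)$ has value $s_a<s_0$. This proves (a) and the first claim of (b). If no special window is split, then $Q=\{\boldsymbol\beta^*\}$, and register $0$ gives the one remaining score. ∎

**(E5) Address registers.** For the given $\mu$, consider all pairs of a score vector and a content of the special windows that have good labels and plain filler and satisfy (E4). Join two pairs if they have the same output under some patterns.

For a given pattern and output, a pair is determined by at most $2^t$ scores and $t$ entries, by Lemma 6(b), $(\ast)$ and Lemma 1(a). Each entry has at most $|\mathbb K'|^2$ values. By (8), this graph has a proper coloring with $\kappa_2-1$ bits. Fix such a coloring for each $\mu$, and let $\varepsilon$ be the color of our pair.

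Apply Lemma 5 with $e_\beta=(\varepsilon,\beta\bmod2)$. Fix an injection $\iota:\{0,1\}\times[\lfloor|\mathbb K|/2\rfloor]\to\mathbb K$. Every track of the $k$-th address register for cut $j$ carries
$$F(w)=\iota(\omega(w)_k,\ \xi_{j,k}).$$
We require all address registers to be tuned.

An input is *valid* if it meets the requirements in (E1), (E4) and (E5). Each valid input defines a word in $\Sigma_q^n$.

### C. The Number of Valid Inputs

**Proposition 1.** *For some choice of the constants added to the readings, there are at least $(1-o(1))\,t!\,q^N/(\theta N)^t$ valid inputs.*

*Proof.* We have $t\kappa=o(|\mathbb K|)$ and $S^2=o(|\mathbb K'|)$. So the number of inputs that pass (E1) is
$$(1-o(1))\,q^N\Big(\frac{|\mathbb K|}2\Big)^{t\kappa}\frac{|\mathbb K'|^{S+1}}{S+1}.$$
Fix one of them, and choose the constants independently and uniformly. The contents defined in (E1)–(E4) do not depend on the constants, so the score offsets are independent and uniform. The contents defined in (E5) do not depend on the constants of the address tracks. Hence the address offsets are independent and uniform even after the score constants are fixed.

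By Lemma 4, the input is valid with probability $(1-o(1))|\mathbb K|^{-t\kappa}|\mathbb K'|^{-S-1}$. By (7) and (9), the expected number of valid inputs is
$$(1-o(1))\frac{q^N}{2^{t\kappa}(S+1)}\ge(1-o(1))\frac{t!\,q^N}{(\theta(m-t)BWd\ell)^t}=(1-o(1))\frac{t!\,q^N}{(\theta N)^t}.\qquad∎$$

### D. Disjointness of the Balls

**Proposition 2.** *If the words $x,x'$ of two valid inputs satisfy $x^I=(x')^{I'}$, then the inputs are equal.*

*Proof.* Primes refer to the second input. All readings and register values agree, since they are functions of the output.

**Step 1: bands.** By Lemma 6(a), there is a location $\boldsymbol\beta$ with $I,I'\in\mathcal P_{\boldsymbol\beta}$ and $\mu(\boldsymbol\beta)=\mu'(\boldsymbol\beta)$. In particular, the two tags at $\boldsymbol\beta$ agree.

**Step 2: windows.** Read a bit and a seed entry from each address register by inverting $\iota$, with a fixed default outside its image. If $i_j$ lies in window $w$, then by (10) and Lemma 4 we read $\omega(w)$ and the correct seed entries for cut $j$. If $i_j$ splits zone $w$, then $F(w-1)=F(w)$ in all but one of these registers. So we read $\omega(w-1)$ or $\omega(w)$, and at most one wrong seed entry.

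It follows that $\xi$ and $\xi'$ differ in at most $2t$ entries, and that they are equal if neither pattern splits a zone.

The word read for cut $j$ is $\omega(w_j)=\omega'(w_j')$, where both indices are in $[(\beta_j-1)W,\beta_jW]$. By Lemma 5 the indices agree modulo $W$, and the parity bit in $e_\beta$ distinguishes the two endpoints. Hence $w_j=w_j'$. If this window is special, then also $\varepsilon=\varepsilon'$.

Let $\mathcal N_j$ consist of window $w_j$ and those adjacent zones that belong to band $\beta_j$. Both $i_j$ and $i'_j$ lie in $\mathcal N_j$. Outside the rows of the $\mathcal N_j$, we have $T_I=T_{I'}$ and no token or atom is split. By Lemma 3(a), every object that avoids these rows has the same core in $x$ and $x'$.

**Step 3: cores and seed, when $\boldsymbol\beta$ is not generic.** The tag gives $\zeta(\xi)=\zeta(\xi')$, so $\xi=\xi'$. It also shows that the offsets of the check tracks agree.

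Fix $j$, let $\mathcal R$ be the class of $w_j$ modulo $4$, and fix a coordinate of $F_{\mathcal R}$. Among the $2t+1$ tracks for cut $j$ that carry it, one is split by neither pattern. Under each pattern, this track senses an index within $1$ of $w_j$. By (10), that coordinate of $\chi^*_{w_j}$ is the same in both words. Hence the colors $\chi^*_{w_j}$ agree, and Lemma 3(b) shows that all remaining cores agree.

**Step 4: cores and seed, when $\boldsymbol\beta$ is generic.** Fix $j$. An object meeting band $\beta_j$ avoids $\mathcal N_{j'}$ for all $j'\ne j$. No unit has both a token and a data atom in this band. So in (11), only $\varphi_{w_j}$, the colors of the zones in $\mathcal N_j$, and $\zeta(\xi)$ can differ between the two words.

Suppose that $w_j$ is ordinary. By genericity, cut $j$ is the only cut between the tokens of a unit meeting this window. So Lemma 2(c) applies to each such unit, and $u(r)+v(r)=u'(r)+v'(r)$ in every row of the window.

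The output shows $u(r)$ before the cut and $v(r)$ after it. Hence the pair $(u(r),v(r))$ is transposed in the rows between $i_j$ and $i_j'$, and is unchanged in the other rows. Both words therefore have the same rows $r_1,\dots,r_k$. Let $l$ and $l'$ be the numbers of these rows that precede $i_j$ and $i'_j$. The difference of the two values of $\varphi_{w_j}$ telescopes, and $\Phi_j=\Phi'_j$ becomes
$$\pi^k_l+\pi^k_{l'}=\Delta_j,\tag{12}$$
where $\Delta_j\in G$ is the difference of the triples in (11). If $w_j$ is special, (12) holds with $k=l=l'=0$.

*Case 1: $i_j$ or $i_j'$ splits a zone.* Then $l$ or $l'$ belongs to $\{0,k\}$. By the choice of the $\pi^k_l$, (12) forces $l=l'$ and $\Delta_j=0$. The last component of $\Delta_j$ gives $\xi=\xi'$. The zones in $\mathcal N_j$ have different parities, so their colors agree one by one. By Lemma 3(b), the objects meeting these zones have equal cores.

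*Case 2: neither $i_j$ nor $i_j'$ splits a zone.* Then both cuts lie in window $w_j$, and the objects meeting the zones of $\mathcal N_j$ have equal cores by Lemma 3(a). Also $\xi=\xi'$: this follows from Case 1 if that case occurs for another index, and from Step 2 otherwise. Thus $\Delta_j=0$, and (12) gives $l=l'$.

In both cases $l=l'$, so only pairs of equal symbols are transposed. By Lemma 2(c), the units meeting window $w_j$ agree. Hence all cores agree, and $\xi=\xi'$.

**Step 5: the remaining rows.** The coefficients of the check tracks are functions of the cores. By part 3 of Lemma 1(b), the check tracks have the same content in both words. Consequently $\mu=\mu'$ at every location.

If some $w_j$ is special, then $\varepsilon=\varepsilon'$. The coloring in (E5) is proper, so the scores and the contents of the special windows agree. If no $w_j$ is special, then $T_I=T_{I'}$ on the special windows and none of them is split. The same conclusion then follows from Lemma 6(b) and Lemma 1(a), and it gives $\varepsilon=\varepsilon'$.

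Finally, the coefficients of the address tracks are functions of $\xi$ and $\varepsilon$. These tracks agree by part 3 of Lemma 1(b). Thus $x=x'$, and the prefixes, seeds and scores are all equal. ∎

*Proof of Theorem 2.* By Proposition 2, distinct valid inputs give words with disjoint balls. Proposition 1 gives the lower bound in (2), and Theorem 1 gives the upper bound. ∎

**Corollary 1.** *Fix $q,t$, and let $n^{1-\delta/2}\le b\le n/(t+2)$, where $b$ need not divide $n$. Then*
$$n-\log_qM_q(n,(t,b))=tb+t\log_qn+O(1).$$
*If also $b=o(n)$, then (2) holds.*

*Proof.* Apply Theorem 2 at length $n'=b\lceil n/b\rceil$. Keep the codewords with the most common suffix of length $n'-n$, and remove that suffix. The balls remain disjoint, so $M_q(n,(t,b))\ge q^{n-n'}M_q(n',(t,b))$. The ratio $(n'-tb)/(n-tb)$ is at most $3/2$, and it tends to $1$ if $b=o(n)$. Theorem 1 gives the other direction. ∎

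**Remark 2.** The codes of Theorem 2 are asymptotically perfect: by the estimate in the proof of Theorem 1, their balls cover all but a fraction $o(1)$ of $\Sigma_q^{n-tb}$. Some lower bound on $b$ is necessary in general, since (2) is false for $b=1$ and $t>q$ by [5].

## VI. Conclusion and Further Research

For fixed $q$ and $t$, we determined $M_q(n,(t,b))$ asymptotically when $b\mid n$ and $n^{1-\delta}\le b\le n/(t+2)$. Within this range, the bound (1) is sharp for $b=o(n)$ and too large by a constant factor for $b=\Theta(n)$. Three questions remain.

- Our $\delta$ is small, because the height of a sensor is a power of $(n/b)\log n$. Does (2) hold whenever $b/\log n\to\infty$ and $n\ge(t+2)b$?
- Is the condition $b\mid n$ needed for (2) when $b$ is linear in $n$?
- Can explicit codes with efficient encoding and decoding attain (2)?
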